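\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jt}{J_{\mathrm{tot}}}
\newcommand{\Jr}{J_{\mathrm{rel}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Sharp Memory Capacity of Recurrent Neural Networks\\ with Matrix Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

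\begin{abstract}
Recurrent neural networks (RNNs) with matrix representation keep an $N\times N$ state and update it through two connection matrices $U$ and $V$. Renanse, Sharma and Chandra bounded the relative Fisher memory capacity of linear networks of this kind by $N^2$, which is also the bound for an unstructured network with $N^2$ neurons. In this paper, we determine the optimal bound for every input matrix $W$. It equals $N^2$ divided by the stable rank of $W$, an improvement by a factor of up to $N$, and it can be approached as soon as the gain $\|U\|\|V\|$ is allowed to exceed one. We then determine the optimal capacity at gain at most one, for every $W$, up to an absolute additive constant. A pair of delay lines attains it to that accuracy, and its largest value is $\log N+O(1)$. For unstructured networks of gain at most one, we show that the optimum is exactly the harmonic number of the number of neurons, which is asymptotically twice as large. Finally, we give a sharp bound for matrix networks with an external queue of past states.
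\end{abstract}

\end{frontmatter}

\section{Introduction}

Matrix neural networks \cite{gao} and their recurrent versions \cite{do} process two-dimensional data without turning it into a vector. Their basic operation is the map $X\mapsto U^\top XV$, which connects $N^2$ neurons with $2N^2$ weights instead of $N^4$. It is natural to ask how much memory is lost through this economy.

Renanse et al.~\cite{renanse} studied this question with the Fisher memory capacity of Ganguli et al.~\cite{ganguli}. They considered the linear system
\begin{equation}\label{eq:sys}
X(n)=U^\top X(n-1)V+Ws(n)+Z(n),
\end{equation}
where $U,V,W\in\R^{N\times N}$, $s(n)$ is a scalar signal, and all entries of the noise matrices $Z(n)$ are independent centred Gaussians of variance $\eps$ (written $\eps_1\eps_2$ there). Their main result \cite[Theorem 3]{renanse} is that the capacity $\Jr$, measured relative to the information in one input, satisfies
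\begin{equation}\label{eq:old}
\Jr\le N^2 .
\end{equation}
The same inequality holds for every linear network with $N^2$ neurons \cite{ganguli}. Hence it does not tell us what the matrix representation changes.

In this paper, we answer that question for each input matrix $W\ne0$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $W$. We write $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $\sr(W)=\|W\|_F^2/\|W\|^2\in[1,N]$ for the stable rank, and $H_n=\sum_{j=1}^n1/j$, with $H_0=0$. Taking suprema over stable networks, we prove
\begin{align}
\sup_{\|U\|\|V\|\le g}\Jr&=\frac{N^2}{\sr(W)}\qquad\text{for every }1<g\le\infty,\label{eq:main1}\\
\sup_{\|U\|\|V\|\le 1}\Jr&=\sum_{i=1}^N\frac{\sigma_i^2}{\|W\|_F^2}\,(H_N-H_{i-1})+O(1),\label{eq:main2}
\end{align}
where the constant in $O(1)$ depends on neither $N$ nor $W$. We also solve the second problem exactly for vector networks. Table~\ref{tab} compares the two representations.

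\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Allowed gain & Vector, $N^2$ neurons & Matrix, $W$ of rank one & Matrix, $W$ orthogonal\\
\hline
$g>1$ & $N^2$ & $N^2$ & $N$\\
$g=1$ & $H_{N^2}=2\log N+O(1)$ & $\log N+O(1)$ & $\Theta(1)$\\
\hline
\end{tabular}
\caption{Supremum of the relative capacity. The bound of \cite{renanse,ganguli} is $N^2$ in all six cases.}
\label{tab}
\end{table}

The paper is organized as follows. Section~\ref{sec:back} reviews earlier work and derives the Fisher memory curve. Section~\ref{sec:cap} proves Eq.~\eqref{eq:main1}, and Section~\ref{sec:nonexp} proves Eq.~\eqref{eq:main2}. Section~\ref{sec:queue} adds an external state memory, and Section~\ref{sec:disc} discusses limitations and open questions.

\section{Background}\label{sec:back}

\subsection{Fisher Memory in Vector Networks}

Ganguli et al.~\cite{ganguli} showed that the relative capacity of a linear network with $d$ neurons equals $1$ for normal connectivity and is at most $d$ in general. Strongly amplifying delay lines approach the latter bound. They also bounded the memory curve of any network by that of a delay line with the same signal amplification. Without amplification, this bounds the relative information at lag $k$ by $1/(k+1)$. That sequence is not summable, so it does not bound the capacity.

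Later work treated random symmetric reservoirs \cite{tino} and used non-normal connectivity to design RNNs \cite{orhan,kerg}. Kerg et al.~\cite{kerg} observed numerically that adding self-connections to a delay line can increase its capacity, so the optimality of delay lines of a given size is not automatic. More recently, Lee \cite{lee} developed a finite-horizon theory for networks similar to orthogonal ones, and recorded the projection form of the memory curve that we use below. These works concern unstructured connectivity. We are not aware of an earlier improvement of Eq.~\eqref{eq:old} for general matrix networks.

\subsection{The Fisher Memory Curve of a Matrix Network}

We equip $\R^{N\times N}$ with the inner product $\langle X,Y\rangle=\Tr(X^\top Y)$ and put
\[
\cA X=U^\top XV,\qquad \cA^*Y=UYV^\top,\qquad \cC=\sum_{k\ge0}\cA^k\cA^{*k}.
\]
The network is \emph{stable} if the spectral radius of $\cA$ is less than one. For a bounded signal with history $s_k=s(n-k)$, the state is then
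$X(n)=\sum_{k\ge0}\cA^k\bigl(Ws_k+Z(n-k)\bigr)$.
It is Gaussian with covariance $\eps\cC$, and its mean is linear in the history. Its Fisher information matrix with respect to $(s_k)$, called the Fisher memory matrix (FMM), is therefore
\begin{equation}\label{eq:fmm}
J_{k,l}=\eps^{-1}\langle \cA^kW,\cC^{-1}\cA^lW\rangle .
\end{equation}

\begin{definition}[Memory Capacity \cite{ganguli,renanse}]
The Fisher memory curve is the sequence $(J_{k,k})_{k\ge0}$. The capacity is $\Jt=\sum_{k\ge0}J_{k,k}$, and the relative capacity is $\Jr=\eps\Jt/\|W\|_F^2$.
\end{definition}

We use two elementary facts. First, $\Jt$ is continuous on the open set of stable pairs $(U,V)$, because the series converge locally uniformly there. Second, a change of variables $X\mapsto O_1^\top XO_2$ with orthogonal $O_1,O_2$ preserves the law of the noise and conjugates $U$ and $V$ orthogonally. Hence we may take $W=\diag(\sigma_1,\dots,\sigma_N)$ when constructing examples. We write $e_i$ for the standard basis vectors and $S$ for the delay line, so that $Se_i=e_{i+1}$ and $S$ sends the last basis vector to zero.

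It is useful to allow a more general observation
\begin{equation}\label{eq:obs}
\xi=\sum_{k\ge0}\Phi_k\bigl(Ws_k+Z(n-k)\bigr),
\end{equation}
where the $\Phi_k$ are exponentially decaying linear maps into a finite-dimensional Euclidean space. We assume that the map $\Phi:(Y_k)\mapsto\sum_k\Phi_kY_k$ on $\ell^2(\R^{N\times N})$ is onto. Then $\xi$ has covariance $\eps\Phi\Phi^*$, and $\Pi=\Phi^*(\Phi\Phi^*)^{-1}\Phi$ is the orthogonal projection onto the range $\cK$ of $\Phi^*$. Let $W^{(k)}$ be the sequence with $W$ in position $k$ and zeros elsewhere. As in Eq.~\eqref{eq:fmm}, the capacity of $\xi$ is given by
\begin{equation}\label{eq:proj}
\eps\Jt=\sum_{k\ge0}\langle\Phi_kW,(\Phi\Phi^*)^{-1}\Phi_kW\rangle=\sum_{k\ge0}\|\Pi W^{(k)}\|_{\ell^2}^2 .
\end{equation}

\begin{remark}\label{rem:sep}
The closed formula for the FMM in \cite[Theorem 1]{renanse} differs from Eq.~\eqref{eq:fmm}. It takes the state covariance to be $\eps\,\Sigma\otimes\Psi$, where
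\[
\Psi=\sum_{k\ge0}U^{k\top}U^k,\qquad \Sigma=\sum_{k\ge0}V^{k\top}V^k .
\]
The actual covariance is $\eps\sum_k (V^{k\top}V^k)\otimes(U^{k\top}U^k)$. Already for $N=1$ the two are $\eps/((1-U^2)(1-V^2))$ and $\eps/(1-U^2V^2)$. Eq.~\eqref{eq:old} remains valid for the actual capacity by \cite{ganguli}. We work with the actual Fisher information, and in Section~\ref{sec:sep} we also give the optimal bound for the formula of \cite{renanse}.
\end{remark}

\section{The Optimal Memory Capacity}\label{sec:cap}

\subsection{Capacity of General Networks}

Eq.~\eqref{eq:old} uses only the dimension of $\cK$. For a matrix network, $\cK$ is in addition generically spanned by product vectors. The next lemma turns this into a bound. For a scalar sequence $t\in\ell^2$, we write $t\otimes Y$ for the matrix sequence $(t(k)Y)_{k\ge0}$, and $\odot$ denotes the entrywise product.

\begin{lemma}[Product Bases]\label{lem:prod}
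Suppose that the complexification of $\cK$ has a basis $t_a\otimes x_ay_a^\top$, $a=1,\dots,d$, with $x_a,y_a\in\mathbb{C}^N$. Then the capacity of the observation \eqref{eq:obs} satisfies
\[
\eps\Jt\le d\,\|W\|^2 .
\]
If all $t_a,x_a,y_a$ are real, then
\begin{equation}\label{eq:gram}
\eps\Jt=\Tr\bigl[(T\odot G)^{-1}(T\odot\omega\omega^\top)\bigr],
\end{equation}
where $T_{ab}=\langle t_a,t_b\rangle$, $G_{ab}=\langle x_a,x_b\rangle\langle y_a,y_b\rangle$ and $\omega_a=x_a^\top Wy_a$.
\end{lemma}

\begin{proof}
Let $f^1,\dots,f^{d'}$ be an orthonormal basis of the span of the vector sequences $(t_a(k)x_a)_{k\ge0}$ in $\ell^2(\mathbb{C}^N)$, so that $d'\le d$. The matrix sequences $(f^b_ke_j^\top)_{k\ge0}$, with $b\le d'$ and $j\le N$, are orthonormal, and their span contains $\cK$. Bounding the projection in Eq.~\eqref{eq:proj} by the projection onto this larger space, we get
\[
\eps\Jt\le\sum_{k,b,j}\bigl|(f_k^b)^*We_j\bigr|^2=\sum_{b,k}\|W^\top f^b_k\|^2\le\|W\|^2\sum_{b,k}\|f^b_k\|^2=d'\|W\|^2 .
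\]
In the real case, the given basis has Gram matrix $T\odot G$. Its inner products with $W^{(k)}$ form the vector $v_k=(t_a(k)\omega_a)_a$. Thus $\|\Pi W^{(k)}\|^2_{\ell^2}=v_k^\top(T\odot G)^{-1}v_k$. Since $\sum_kv_kv_k^\top=T\odot\omega\omega^\top$, Eq.~\eqref{eq:gram} follows.
\end{proof}

\begin{theorem}[Capacity of General Matrix Networks]\label{thm:gen}
Every stable network \eqref{eq:sys} satisfies
\[
\Jt\le\frac{N^2}{\eps}\|W\|^2,\qquad\text{that is,}\qquad \Jr\le\frac{N^2}{\sr(W)} .
\]
For every $W$, this bound is the supremum over stable pairs $(U,V)$, even if $U$ and $V$ are restricted to an arbitrarily small neighbourhood of the identity. In particular, Eq.~\eqref{eq:main1} holds.
\end{theorem}

\begin{proof}
Here $\Phi_k=\cA^k$, and $\Phi^*Y=(U^kYV^{k\top})_{k\ge0}$ is injective. By continuity we may assume that $U$ and $V$ are diagonalizable over $\mathbb{C}$, with eigenbases $Ux_i=\lambda_ix_i$ and $Vy_j=\mu_jy_j$. The $N^2$ sequences
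\[
\Phi^*(x_iy_j^\top)=t_{ij}\otimes x_iy_j^\top,\qquad t_{ij}(k)=(\lambda_i\mu_j)^k,
\]
form a basis of the complexification of $\cK$. Lemma~\ref{lem:prod} gives the upper bound.

For sharpness, take $W$ diagonal. For $\delta>0$ consider the bases
\begin{equation}\label{eq:bases}
x_1=y_1=e_1,\qquad x_i=y_i=e_1+\delta e_i\quad(2\le i\le N).
\end{equation}
For $\eta>0$, define $U$ and $V$ by these eigenvectors and the eigenvalues $\lambda_i=\exp(-\eta i)$ and $\mu_j=\exp(-\eta Nj)$. The network is stable. For $a=(i,j)$ put $c_a=i+Nj$. These $N^2$ numbers are distinct, and
\[
\eta T_{ab}=\frac{\eta}{1-\exp(-\eta(c_a+c_b))}\longrightarrow T^0_{ab}:=\frac1{c_a+c_b}\qquad(\eta\to0).
\]
The matrix $T^0$ is positive definite, being the Gram matrix of the linearly independent functions $u\mapsto\exp(-c_au)$ in $L^2(0,\infty)$. As $\delta\to0$, we have $G_{ab}\to1$ and $\omega_a\to\sigma_1$. Eq.~\eqref{eq:gram} is unchanged when $T$ is replaced by $\eta T$. Therefore
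\[
\eps\Jt\longrightarrow\sigma_1^2\Tr\bigl[(T^0)^{-1}T^0\bigr]=N^2\sigma_1^2\qquad\text{as }(\eta,\delta)\to(0,0).
\]
For fixed $\delta$, both $U$ and $V$ tend to $I$ as $\eta\to0$. Choosing first $\delta$ and then $\eta$ small completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:gen} is strictly stronger than Eq.~\eqref{eq:old} whenever $W$ has rank at least two, and it shows that no improvement is possible in rank one. Only the largest singular value of $W$ matters for the best attainable $\Jt$.
\end{remark}

\subsection{Capacity under the Separable Covariance}\label{sec:sep}

We now return to Remark~\ref{rem:sep}. For $U$ and $V$ of spectral radius less than one, the quantity estimated in the proof of \cite[Theorem 3]{renanse} is
\[
\widetilde J_{\mathrm{tot}}=\frac1\eps\sum_{k\ge0}\Tr\bigl(W\,V^k\Sigma^{-1}V^{k\top}\,W^\top\,U^k\Psi^{-1}U^{k\top}\bigr).
\]
The bound given there is $N^2\|W\|_F^2/\eps$. It can be reduced by the factor $N\sr(W)$.

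\begin{theorem}[Capacity under the Separable Covariance]
For every $W$, we have $\sup_{U,V}\widetilde J_{\mathrm{tot}}=N\|W\|^2/\eps$.
\end{theorem}

\begin{proof}
From $V^{k\top}V^k\preceq\Sigma$ we get $V^k\Sigma^{-1}V^{k\top}\preceq I$, and so $WV^k\Sigma^{-1}V^{k\top}W^\top\preceq\|W\|^2I$. Hence
\[
\eps\widetilde J_{\mathrm{tot}}\le\|W\|^2\sum_{k\ge0}\Tr(\Psi^{-1}U^{k\top}U^k)=N\|W\|^2 .
\]
Conversely, let $W$ be diagonal and $U=V=gS^\top$ with $g>1$. Then $U^k\Psi^{-1}U^{k\top}$ is diagonal and non-negative. For $k<N$ its first entry is $g^{2k}/\sum_{j=0}^kg^{2j}\ge1-g^{-2}$. Thus $\eps\widetilde J_{\mathrm{tot}}\ge N\sigma_1^2(1-g^{-2})^2$, and we let $g\to\infty$.
\end{proof}

\section{The Effects of Non-Expansive Connectivity}\label{sec:nonexp}

A standard way to prevent exploding gradients is to make the recurrent map non-expansive. For a matrix network this means $\|\cA\|=\|U\|\|V\|\le1$. By Theorem~\ref{thm:gen}, any larger limit on the gain costs no capacity. We now show that at gain one the capacity drops to logarithmic order.

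\subsection{Capacity of Non-Expansive Vector Networks}

\begin{theorem}[Capacity of Non-Expansive Vector Networks]\label{thm:vec}
Consider a stable network $x(n)=Ax(n-1)+ws(n)+z(n)$ in $\R^d$, with $w\ne0$, independent Gaussian noise of covariance $\eps I$, and $\|A\|\le1$. The $r$-th largest eigenvalue of its FMM is at most $\|w\|^2/(\eps r)$, and
\[
\Jr=\eps\Jt/\|w\|^2\le H_d .
\]
For $A=S$ and $w=e_1$, equality holds for the capacity and for every $r\le d$.
\end{theorem}

\begin{proof}
Let $C=\sum_kA^kA^{k\top}$ and $C_w=\sum_kA^kww^\top A^{k\top}$. The matrix $\eps J$ is the Gram matrix of the vectors $C^{-1/2}A^kw$. Hence its non-zero eigenvalues are those of $C^{-1/2}C_wC^{-1/2}$, whose eigenvalues we denote by $\theta_1\ge\dots\ge\theta_d\ge0$.

Suppose $0<\theta<\theta_r$ and put $Y=C_w-\theta C$. By Sylvester's law of inertia, the orthogonal projection $E$ onto the span of the eigenvectors of $Y$ with positive eigenvalues has rank at least $r$. Moreover,
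\[
Y-AYA^\top=ww^\top-\theta I .
\]
Since $0\preceq A^\top EA\preceq I$, the number $\Tr(A^\top EAY)$ is at most the sum of the positive eigenvalues of $Y$, which is $\Tr(EY)$. Therefore
\[
0\le\Tr\bigl(E(Y-AYA^\top)\bigr)=w^\top Ew-\theta\Tr E\le\|w\|^2-\theta r .
\]
Letting $\theta\uparrow\theta_r$ gives $\theta_r\le\|w\|^2/r$, and summing over $r$ bounds the capacity. For $A=S$ and $w=e_1$ we have $C_w=I$ and $C=\diag(1,2,\dots,d)$, so $\theta_r=1/r$.
\end{proof}

\subsection{Capacity of Non-Expansive Matrix Networks}

Theorem~\ref{thm:vec} gives $\Jr\le H_{N^2}\le1+2\log N$ for non-expansive matrix networks. The next theorem finds the correct leading term and its dependence on $W$.

\begin{theorem}[Capacity of Non-Expansive Matrix Networks]\label{thm:nonexp}
There is an absolute constant $K$ such that every stable network \eqref{eq:sys} with $\|U\|\|V\|\le1$ satisfies
\[
\eps\Jt\le\sum_{i=1}^N\sigma_i^2\,(H_N-H_{i-1})+K\|W\|_F^2 .
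\]
One may take $K=5\cdot10^5$. For every $W$, two delay lines aligned with the singular vectors of $W$ give a stable non-expansive network with $\eps\Jt=\sum_i\sigma_i^2(H_N-H_{i-1})$.
\end{theorem}

The proof uses the operators
\[
\cR_n=\cA^n\cA^{*n},\qquad\cE_n=\cA^{*n}\cA^n,\qquad\Lambda=\sum_{l\ge1}l^{1/4}(\cE_{l-1}-\cE_l).
\]
Both $\cR_n$ and $\cE_n$ decrease from $I$ to $0$ in the semidefinite order, exponentially fast. Their increments are the defect decompositions familiar from dilation theory \cite{nagy}. In a delay line, the increments of $\cR_n$ record the distance of a neuron from the source, and those of $\cE_n$ record its distance from the end.

We need three lemmas. For a positive semidefinite operator $M$, we write $M[v]=\langle v,Mv\rangle$. The first lemma collects standard inequalities; part (b) is a case of the operator Jensen inequality \cite{choi}.

\begin{lemma}[Operator Inequalities]\label{lem:op}
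Let $M_a\succeq0$ be operators on a finite-dimensional Euclidean space.
\begin{enumerate}
\item[(a)] If $\sum_aM_a\preceq M$ with $M\succ0$, and the vectors $v_a$ are bounded, then $M^{-1}\bigl[\sum_aM_av_a\bigr]\le\sum_aM_a[v_a]$.
\item[(b)] If $\sum_aM_a=I$, $z_a>0$, and $L=\sum_az_aM_a$ converges, then
\[
\sum_a\frac{z_a}{1+z_a}M_a\preceq L(I+L)^{-1},\qquad \sum_az_a^{1/4}M_a\preceq L^{1/4}.
\]
\item[(c)] If $L\succeq0$, then $\bigl(L(I+L)^{-1}\bigr)[u+v]\le\langle u,u\rangle+L[v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $y=M^{-1}\sum_aM_av_a$. By the Cauchy--Schwarz inequality,
$M[y]=\sum_a\langle y,M_av_a\rangle\le M[y]^{1/2}(\sum_aM_a[v_a])^{1/2}$.

For (b), let $t>0$ and apply (a) to the operators $(t+z_a)M_a$ and the vectors $v/(t+z_a)$. This gives $(tI+L)^{-1}\preceq\sum_aM_a/(t+z_a)$, or equivalently $\sum_a\frac{z_a}{t+z_a}M_a\preceq L(tI+L)^{-1}$. The first claim is the case $t=1$. The second follows by integrating against $t^{-3/4}dt$, since $\int_0^\infty\frac{z}{t+z}t^{-3/4}dt$ is a positive constant times $z^{1/4}$.

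For (c), diagonalize $L$ and use the scalar inequality $z(u+v)^2\le(1+z)(u^2+zv^2)$.
\end{proof}

The second lemma lets us split the input differently at each time scale $2^h$. The first part pays only the capacity $\log2$ that a delay line collects over one octave of lags, and there are no cross terms.

\begin{lemma}[Splitting across Time Scales]\label{lem:split}
Let $\cA$ be stable with $\|\cA\|\le1$. If $W=X_h^0+X_h^1+X_h^2$ for every $h\in\mathbb{Z}$, then
\[
\eps\Jt\le\sum_{h\in\mathbb{Z}}\Bigl((\log2)\,\|X^0_h\|_F^2+5\cdot2^{h/4}\,\cC^{-1/4}[X_h^1]+5\cdot2^{-h/4}\Lambda[X_h^2]\Bigr).
\]
\end{lemma}

We prove Lemma~\ref{lem:split} in \ref{app}. The third lemma will be applied to $U^\top$ and $V^\top$ separately. It is the reason that $N$, rather than $N^2$, appears in the theorem. We write $\|\cdot\|_*$ for the nuclear norm.

\begin{lemma}[Decay in One Factor]\label{lem:decay}
Let $P\in\R^{N\times N}$ with $\|P\|\le1$. Put $R^P_n=P^nP^{n\top}$ and $D^P_a=R^P_{2^a-1}-R^P_{2^{a+1}-1}$ for $a\ge0$. For every integer $b\ge0$ and every $X\in\R^{N\times N}$,
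\[
\sum_{a\ge0}\bigl\|P^{2^{a+b}}D^P_aX\bigr\|_*\le(2^{1-b}N)^{1/2}\,\|X\|_F .
\]
\end{lemma}

\begin{proof}
We have $D_a^P\succeq0$ and $\sum_aD_a^P\preceq I$. The numbers
\[
\gamma_n=\|P^n\|_F^2-\|P^{n+1}\|_F^2=\|P^n(I-PP^\top)^{1/2}\|_F^2
\]
are non-negative and non-increasing, and their sum is at most $N$. The quantity $\|P^{2^{a+b}}(D_a^P)^{1/2}\|_F^2$ is the sum of $2^a$ consecutive terms $\gamma_n$, starting at $n=2^{a+b}+2^a-1\ge2^{a+b}$. Hence, by Cauchy condensation,
\[
\sum_{a\ge0}\|P^{2^{a+b}}(D^P_a)^{1/2}\|_F^2\le2^{-b}\sum_{a\ge0}2^{a+b}\gamma_{2^{a+b}}\le2^{1-b}N .
\]
Also $\sum_a\|(D_a^P)^{1/2}X\|_F^2\le\|X\|_F^2$. The claim follows from $\|YY'\|_*\le\|Y\|_F\|Y'\|_F$ and the Cauchy--Schwarz inequality in $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonexp}]
We begin with the example. Let $W$ be diagonal and $U=V=S^\top$. Then $\cC(e_ie_j^\top)=\min(i,j)\,e_ie_j^\top$ and $\cA^kW=\sum_{i\le N-k}\sigma_ie_{i+k}e_{i+k}^\top$. Eq.~\eqref{eq:fmm} gives $\eps\Jt=\sum_i\sigma_i^2\sum_{j=i}^N1/j$, as claimed.

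For the upper bound, normalize $\|W\|_F=1$. We may assume that $P=U^\top$ and $Q=V^\top$ both have norm at most one. Indeed, $\cA$ is unchanged by $(U,V)\mapsto(cU,V/c)$, and if $\cA=0$ we may take $U=V=0$.

\emph{Step 1: the splitting.}
Let $m=\lfloor\log_2N\rfloor$. Write $W=\sum_{\ell=0}^mW_\ell$, where $W_\ell$ collects the terms of the singular value decomposition with $2^\ell\le i<2^{\ell+1}$. These matrices are mutually orthogonal. With $\beta_\ell=2^{\ell/2}\sigma_{2^\ell}$, we have
\begin{equation}\label{eq:beta}
\|W_\ell\|_F\le\beta_\ell,\qquad\|W_\ell\|=2^{-\ell/2}\beta_\ell,\qquad\sum_\ell\beta_\ell^2\le2,
\end{equation}
the last again by Cauchy condensation. Put $\cG_a=\cR_{2^a-1}-\cR_{2^{a+1}-1}$ for $a\ge0$, and $\cG_a=0$ for $a<0$. Then $\cG_a\succeq0$ and $\sum_a\cG_a=I$. For every $h\in\mathbb{Z}$ we therefore have
\[
W=\sum_{\ell=0}^m\sum_{d\in\mathbb{Z}}\cG_{h-d}W_\ell .
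\]
Let $X_h^0$ be the sum of the terms with $1\le d\le m-\ell$, let $X_h^1$ be the sum of those with $d\le0$, and let $X_h^2$ be the sum of those with $d>m-\ell$. We estimate the three sums of Lemma~\ref{lem:split} in turn.

\emph{Step 2: the main term.}
With $W_{\le j}=\sum_{\ell\le j}W_\ell$, we have $X_h^0=\sum_{d=1}^m\cG_{h-d}W_{\le m-d}$. Lemma~\ref{lem:op}(a) with $M=I$ gives
\[
\sum_h\|X_h^0\|_F^2\le\sum_{d=1}^m\sum_h\cG_{h-d}[W_{\le m-d}]=\sum_{d=1}^m\|W_{\le m-d}\|_F^2=\sum_\ell(m-\ell)\|W_\ell\|_F^2 .
\]
For $2^\ell\le i<2^{\ell+1}$ with $i\le N$, we have $(m-\ell)\log2\le\log(2N/i)\le1+H_N-H_{i-1}$. Thus
\begin{equation}\label{eq:t0}
(\log2)\sum_h\|X_h^0\|_F^2\le1+\sum_i\sigma_i^2(H_N-H_{i-1}).
\end{equation}

\emph{Step 3: the first error term.}
Summation by parts gives $\cC=\sum_{n\ge1}n(\cR_{n-1}-\cR_n)$. By Lemma~\ref{lem:op}(b),
\[
\cC^{1/4}\succeq\sum_{n\ge1}n^{1/4}(\cR_{n-1}-\cR_n)\succeq\sum_{a\ge0}2^{a/4}\cG_a .
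\]
Now $X_h^1=\sum_{a\ge h}\cG_aW$. Lemma~\ref{lem:op}(a), with $M=\cC^{1/4}$, $M_a=2^{a/4}\cG_a$ and $v_a=2^{-a/4}W$ for $a\ge\max(h,0)$, yields
\begin{equation}\label{eq:t1}
\sum_h2^{h/4}\cC^{-1/4}[X_h^1]\le\sum_{a\ge0}\cG_a[W]\sum_{h\le a}2^{(h-a)/4}=\frac1{1-2^{-1/4}}<7 .
\end{equation}

\emph{Step 4: reduction of the second error term.}
Put $Y_h=\sum_\ell\cG_{h-m+\ell}W_\ell$, which vanishes for $h<0$. Then $X_h^2=\sum_{r\ge1}Y_{h-r}$. With $\Omega=\sum_{h\ge0}2^{-h/4}\Lambda[Y_h]$, Minkowski's inequality gives
\begin{equation}\label{eq:t2}
\sum_h2^{-h/4}\Lambda[X_h^2]\le\Bigl(\sum_{r\ge1}2^{-r/8}\Bigr)^2\Omega\le123\,\Omega .
\end{equation}
For $h\ge0$ and $l\ge1$, we have $(l/2^h)^{1/4}\le1+\sum_{j\ge0}2^{(j+1)/4}\mathbf{1}\{l>2^{h+j}\}$. Since $\sum_{l>n}(\cE_{l-1}-\cE_l)=\cE_n$, it follows that
\begin{equation}\label{eq:omega}
\Omega\le\sum_{h\ge0}\|Y_h\|_F^2+\sum_{j\ge0}2^{(j+1)/4}\sum_{h\ge0}\|\cA^{2^{h+j}}Y_h\|_F^2 .
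\end{equation}
By Lemma~\ref{lem:op}(a), the first sum is at most $\sum_{h,\ell}\cG_{h-m+\ell}[W_\ell]=1$.

\emph{Step 5: use of the matrix representation.}
Fix $j\ge0$, and put $Y_{h,\ell}=\cA^{2^{h+j}}\cG_{h-m+\ell}W_\ell$ for $h\ge0$. We have $\cA X=PXQ^\top$ and $\cR_nX=R_n^PXR_n^Q$. Consequently, for $a\ge0$,
\[
\cG_aX=D_a^P\,X\,R^Q_{2^a-1}+R^P_{2^{a+1}-1}\,X\,D_a^Q .
\]
All the factors around $X$ have norm at most one. Hence Eq.~\eqref{eq:beta} gives
\begin{equation}\label{eq:opn}
\|Y_{h,\ell}\|\le2\cdot2^{-\ell/2}\beta_\ell .
\end{equation}
Next, set $a=h-m+\ell$ and $b=m-\ell+j$, so that $h+j=a+b$. If $a<0$, then $Y_{h,\ell}=0$. Otherwise the same identity gives
\[
\|Y_{h,\ell}\|_*\le\|P^{2^{a+b}}D_a^PW_\ell\|_*+\|Q^{2^{a+b}}D_a^QW_\ell^\top\|_* .
\]
Since $N<2^{m+1}$, we have $2^{1-b}N\le2^{2+\ell-j}$. Lemma~\ref{lem:decay} now yields
\begin{equation}\label{eq:nuc}
\sum_{h\ge0}\|Y_{h,\ell}\|_*\le4\cdot2^{(\ell-j)/2}\beta_\ell .
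\end{equation}
We combine these through $|\langle Y,Y'\rangle|\le\|Y\|_*\|Y'\|$, using Eq.~\eqref{eq:nuc} for the smaller of the indices $\ell,\ell'$ and Eq.~\eqref{eq:opn} for the larger:
\[
\sum_{h\ge0}|\langle Y_{h,\ell},Y_{h,\ell'}\rangle|\le8\cdot2^{-j/2}\,2^{-|\ell-\ell'|/2}\beta_\ell\beta_{\ell'} .
\]
Now sum over $\ell$ and $\ell'$. Using $2\beta_\ell\beta_{\ell'}\le\beta_\ell^2+\beta_{\ell'}^2$, the bound $\sum_{r\in\mathbb{Z}}2^{-|r|/2}<6$ and Eq.~\eqref{eq:beta}, we obtain
\[
\sum_{h\ge0}\|\cA^{2^{h+j}}Y_h\|_F^2\le96\cdot2^{-j/2}.
\]
By Eq.~\eqref{eq:omega}, $\Omega\le1+96\cdot2^{1/4}/(1-2^{-1/4})<720$. Substituting Eqs.~\eqref{eq:t0}, \eqref{eq:t1} and \eqref{eq:t2} into Lemma~\ref{lem:split} proves the theorem, since $1+5\cdot7+5\cdot123\cdot720<5\cdot10^5$.
\end{proof}

We have $H_N-H_{i-1}\le H_N$ and $\sum_{i=1}^N(H_N-H_{i-1})=N$. This gives the two extreme cases.

\begin{corollary}[Best and Orthogonal Inputs]
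The supremum of $\Jr$ over all $W\ne0$ and all stable non-expansive matrix networks lies between $H_N$ and $\min(H_N+K,H_{N^2})$. For a fixed orthogonal $W$, the supremum lies between $1$ and $1+K$, whatever the size of the network.
\end{corollary}

\section{The Effects of an External Queue of States}\label{sec:queue}

Renanse et al.~\cite[Section 3]{renanse} also let the network read a queue of $p\ge1$ earlier states:
\begin{equation}\label{eq:queue}
X(n)=U^\top X(n-1)V+\sum_{t=1}^p\alpha_tX(n-1-t)+Ws(n)+Z(n).
\end{equation}
They left open the problem of a general capacity bound for this system. Lemma~\ref{lem:prod} gives one for arbitrary constant real weights $\alpha_t$. Put
\[
\chi_\nu(z)=1-\nu z-\sum_{t=1}^p\alpha_tz^{t+1},
\]
and call $\nu$ \emph{admissible} if $\chi_\nu$ has no zero in $|z|\le1$. The recursion \eqref{eq:queue} is stable exactly when all eigenvalues of $\cA$ are admissible.

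\begin{theorem}[Capacity of Matrix Memory Networks]\label{thm:queue}
Suppose that the system \eqref{eq:queue} is stable. The capacity $\Jt^{(q)}$ of the $q$ consecutive states $X(n),\dots,X(n-q+1)$ satisfies
\[
\Jt^{(q)}\le\frac{qN^2}{\eps}\|W\|^2 .
\]
If $\alpha_p\ne0$, $q\le p+1$, and some real number is admissible, then for every $W$ this bound is the supremum over all $(U,V)$ for which the system is stable.
\end{theorem}

\begin{proof}
Write $1/\chi_\nu(z)=\sum_{k\ge0}h_k(\nu)z^k$, and put $h_k=0$ for $k<0$. Each $h_k$ is a real polynomial, and
\[
X(n-r)=\sum_{k\ge0}h_{k-r}(\cA)\bigl(Ws_k+Z(n-k)\bigr).
\]
Thus the $q$ states form an observation of the type \eqref{eq:obs}. The map $\Phi$ is onto, because its first $q$ blocks form a triangular matrix with identity diagonal. The capacity is again continuous on the open stable set, so we may assume that $U$ and $V$ are diagonalizable. In the notation of Theorem~\ref{thm:gen}, the complexification of $\cK$ has the basis
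\[
t_{ijr}\otimes x_iy_j^\top,\qquad t_{ijr}(k)=h_{k-r}(\lambda_i\mu_j),\qquad 0\le r<q .
\]
Lemma~\ref{lem:prod} with $d=qN^2$ gives the bound.

For sharpness, let $\nu_0$ be real and admissible. Choose real $\lambda_i$ near $\nu_0$ and real $\mu_j$ near $1$ so that the $N^2$ products $\nu=\lambda_i\mu_j$ are distinct and admissible. The corresponding polynomials $\chi_\nu$ have degree $p+1$. They are pairwise coprime, since $\chi_\nu-\chi_{\nu'}=(\nu'-\nu)z$ and $\chi_\nu(0)=1$. A linear relation among the sequences $t_{ijr}$ gives an identity $\sum_\nu f_\nu/\chi_\nu=0$ with polynomials $f_\nu$ of degree at most $q-1\le p$. Coprimality forces $\chi_\nu$ to divide $f_\nu$, so every $f_\nu$ is zero. Hence the Gram matrix $T$ of these sequences is invertible. Take $W$ diagonal and use the eigenvectors \eqref{eq:bases}. As $\delta\to0$, Eq.~\eqref{eq:gram} tends to $\sigma_1^2\Tr(T^{-1}T)=qN^2\sigma_1^2$.
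\end{proof}

\begin{remark}
The case $q=1$ shows that a queue cannot lift the capacity of the current state above the bound of Theorem~\ref{thm:gen}. To exceed that bound, the readout must also see the stored states. The case $p=1$, $\alpha_1=1$ studied in \cite{renanse} is never stable, since the two zeros of $\chi_\nu$ then have product $-1$.
\end{remark}

\section{Discussion and Future Work}\label{sec:disc}

We determined how much Fisher memory a linear matrix network can have for a given input matrix. In a vector network, all inputs of the same norm allow the same optimal capacity. In a matrix network, the optimum depends on the singular values of $W$ and is largest in rank one. For such inputs, the matrix representation loses nothing when some amplification is allowed, and it loses asymptotically half of the capacity when none is allowed.

The results have some limitations. They concern linear dynamics with isotropic Gaussian noise, and the queue weights are constant. The networks that we use to approach the bound of Theorem~\ref{thm:gen} have nearly parallel eigenvectors, so a gain close to one per step does not prevent large transients over many steps. The constant in Theorem~\ref{thm:nonexp} has not been optimized, and for networks of practical size the bound $H_{N^2}$ of Theorem~\ref{thm:vec} is the smaller one.

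Two questions seem natural. The first is to find the smallest possible value of $K$. The second concerns states that are tensors of order three or more. The proof of Lemma~\ref{lem:prod} applies to each flattening of the input tensor, but we do not know the optimal bound in that setting.

\appendix
\section{Proof of Lemma~\ref{lem:split}}\label{app}

Put $\cJ_k=\cA^{*k}\cC^{-1}\cA^k$, so that $\eps\Jt=\sum_k\cJ_k[W]$, and let $n=k+1$. We first prove two operator bounds on the memory curve, in the spirit of the delay line bound of \cite{ganguli}.

Since $\cR_j\succeq\cR_k$ for $j<k$,
\[
\cC=\sum_{j<k}\cR_j+\cA^k\cC\cA^{*k}\succeq\cA^k(kI+\cC)\cA^{*k}.
\]
Thus $\|\cC^{-1/2}\cA^k(kI+\cC)^{1/2}\|\le1$, which gives $\cJ_k\preceq(kI+\cC)^{-1}$. As $\cC\succeq I$, we obtain, in the sense of functional calculus,
\begin{equation}\label{eq:a1}
n\cJ_{n-1}\preceq\min(1,n\cC^{-1}).
\end{equation}
Next, $\cA^kX=\sum_{j=0}^k\cA^jY_j$ with $Y_j=\cA^{k-j}X/n$. Put $Y_j=0$ for $j>k$. Then $\cJ_k[X]=\|\Pi(Y_j)_{j\ge0}\|_{\ell^2}^2\le\sum_j\|Y_j\|_F^2$, and so
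\begin{equation}\label{eq:a2}
n\cJ_{n-1}\preceq\frac1n\sum_{j=0}^{n-1}\cE_j=\sum_{l\ge1}\min(1,l/n)\,(\cE_{l-1}-\cE_l).
\end{equation}

We now pass to logarithmic time. Define $F(y)=n\cJ_{n-1}$ for $H_{n-1}\le y<H_n$, and $F(y)=0$ for $y<0$. Then $\int_\R F(y)[W]\,dy=\eps\Jt$. On the $n$-th interval we have $\log n\le y\le1+\log n$. With $\phi(y)=\min(1,\mathrm{e}^y)$, Eqs.~\eqref{eq:a1} and \eqref{eq:a2} give, for all real $y$,
\begin{equation}\label{eq:a3}
F(y)\preceq\phi(y-\log\cC),\qquad F(y)\preceq\sum_{l\ge1}\phi(1-y+\log l)\,(\cE_{l-1}-\cE_l).
\end{equation}

Let $\kappa(y)=\frac18\mathrm{e}^{-|y|/4}$, which is an even probability density, and put $\psi=\kappa*\phi$. We claim that
\begin{equation}\label{eq:psi}
\psi(x)\le\frac{z}{1+z},\qquad\text{where }z=\tfrac52\,\mathrm{e}^{x/4}.
\end{equation}
For $x\ge0$, we have $\psi(x)\le1$ and
\[
1-\psi(x)=\tfrac18\int_{-\infty}^0\mathrm{e}^{-(x-y)/4}(1-\mathrm{e}^y)\,dy=\tfrac25\,\mathrm{e}^{-x/4}.
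\]
For $x\le0$, monotonicity gives $1-\psi(x)\ge\frac25$, while
\[
\psi(x)\le\tfrac18\int_\R\mathrm{e}^{(x-y)/4}\phi(y)\,dy=\tfrac23\,\mathrm{e}^{x/4}.
\]
In both cases $\psi/(1-\psi)\le z$, which proves Eq.~\eqref{eq:psi}.

Put $B=\kappa*F$. Then $B(x)\succeq0$ and $\int_\R B(x)[W]\,dx=\eps\Jt$. We convolve both bounds in Eq.~\eqref{eq:a3} with $\kappa$ and use Eq.~\eqref{eq:psi}. For the second bound we then apply Lemma~\ref{lem:op}(b) with $M_l=\cE_{l-1}-\cE_l$. This gives
\[
B(x)\preceq L_i(I+L_i)^{-1}\quad(i=1,2),\qquad L_1=\tfrac52\,\mathrm{e}^{x/4}\cC^{-1/4},\qquad L_2=\tfrac52\,\mathrm{e}^{(1-x)/4}\Lambda .
\]
For $h\log2\le x<(h+1)\log2$, write $W=(\frac12X_h^0+X_h^1)+(\frac12X_h^0+X_h^2)$. By Lemma~\ref{lem:op}(c),
\begin{align*}
B(x)[W]&\le2B(x)\bigl[\tfrac12X_h^0+X_h^1\bigr]+2B(x)\bigl[\tfrac12X_h^0+X_h^2\bigr]\\
&\le\|X_h^0\|_F^2+2L_1[X_h^1]+2L_2[X_h^2]\\
&\le\|X_h^0\|_F^2+5\cdot2^{(h+1)/4}\,\cC^{-1/4}[X_h^1]+5\,\mathrm{e}^{1/4}\,2^{-h/4}\Lambda[X_h^2].
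\end{align*}
We integrate over this interval, whose length is $\log2$, and sum over $h$. Since $2^{1/4}\log2<1$ and $\mathrm{e}^{1/4}\log2<1$, the lemma follows. \qed

\end{document}
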